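# Deterministic Low Rank Matrix Sensing in Sublinear Time via a Multilevel First Order Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a low rank matrix can be sensed and recovered, without any randomness, at a cost governed by the size of its factors. Nonconvex factorization methods have cheap iterations, but their guarantees rely on random measurements and on a spectral initialization. We give explicit measurements and a deterministic algorithm that recover every $n\times n$ matrix of rank $k$ from $n^{1+o(1)}k$ numbers in $n^{1+o(1)}k^{\omega-1}\log(1/\epsilon)$ operations, where $\omega\le 3$ is the exponent of matrix multiplication and $\epsilon$ is the precision. No assumption on incoherence or the condition number is needed. The recovery is stable under arbitrary noise. For a matrix that is not of low rank, the nuclear norm error is within a factor $1+o(1)$ of the best rank $k$ error. The main tool is an inexact first order oracle, computed by a hierarchy of convex problems whose subgradients all have low rank. As a consequence, we obtain a deterministic almost linear time algorithm for low rank approximation in the nuclear norm, for all $k\le n^{0.72}$.

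## 1 Introduction

Let $M^*\in\mathbb R^{m\times n}$, with $m\le n$, be equal or close to a matrix of rank $k$. Matrix sensing asks for an estimate of $M^*$ from $d\ll mn$ noisy measurements $\langle A_i,M^*\rangle$. Nuclear norm minimization succeeds when the measurements satisfy the restricted isometry property (RIP) [Recht et al., 2010], but it works with $mn$ variables. The nonconvex approach writes the estimate as $UV^\top$ with $k$ columns in each factor, in the hope of paying only for these $(m+n)k$ entries.

Zhao et al. [2015], following Jain et al. [2013], show that a family of such algorithms converges geometrically. They treat the available gradient as an inexact first order oracle for an ideal convex problem. Their QR step costs only $O(nk^2)$. However, their sample complexity is for $\Omega(k^3n\log n)$ dense random sensing matrices and a bounded condition number, and their initialization costs $O(kmn)$. There is also a second, less visible use of randomness. Fast spectral methods start from a random subspace, and a deterministic method that only queries partial gradients needs time $\Omega(mn)$, even for perfect measurements (§3.1.1).

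Other work addresses parts of the problem. Random sketches can be decoded in time $O(nk^2)$ [Clarkson and Woodruff, 2009, Tropp et al., 2017], but each fixed sketch of that kind vanishes on some rank one matrix. Kelner et al. [2023] complete incoherent matrices from random entries in time $n^{1+o(1)}\mathrm{poly}(k)$. Sampling from designs reduces the randomness in the measurements without removing it [Kabanava et al., 2016, Gilles, 2025]; see also Foucart [2023]. The closest result is due to Forbes and Shpilka [2012]. They give $4nk$ explicit measurements and an algebraic decoder that runs in time $O(kn^2+k^3n)$. Their guarantee is for noiseless data and exact rank, and they leave stability open. For sparse vectors, stable deterministic recovery in sublinear time is known [Cheraghchi and Indyk, 2017]. It works by locating the support, which has no counterpart for low rank matrices.

In this paper, we remove both uses of randomness and keep the whole computation on the scale of the factors. We construct $nk\cdot2^{O((\log\log n)^4)}$ sensing matrices and a deterministic algorithm that stably recovers every $M^*$. Each iteration costs $n^{1+o(1)}k^{\omega-1}$ operations, which is no more than $n^{o(1)}$ QR decompositions of one factor. The algorithm starts from zero and converges geometrically at a rate independent of $M^*$. To the best of our knowledge, no stable deterministic method for matrix sensing was known to run in time $o(mn)$. Unlike the results based on RIP, ours concerns one specific sensing operator.

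We keep the viewpoint of Zhao et al. [2015], but we build an accurate oracle directly instead of deriving it from RIP. The operator splits a matrix into $n^{o(1)}$ smaller matrices and repeats this on each of them. Given low rank estimates of these few pieces, the problem of merging them has subgradients of rank $n^{o(1)}k$. Hence every singular value decomposition (SVD) that we need is small, and no power method is ever started.

Several ingredients are borrowed. Combining an uncertainty principle with an extractor is an idea of Indyk [2007], developed by Fawzi et al. [2013] and, with quantum side information, by Berta et al. [2014]. We use the extractor of De et al. [2012]. Sampling a factored matrix along an expander is the idea behind deterministic matrix completion [Heiman et al., 2014]. Our outer iteration is singular value projection [Jain et al., 2010], and our inner iteration is mirror descent [Nemirovski and Yudin, 1983].

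We describe the operator and the algorithm in §2, and state the main result in §3. The proof is in §4, with the proofs of the lemmas in the appendices. We treat low rank approximation in §5 and conclude in §6.

**Notation:** The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. We write $\|A\|_2$, $\|A\|_{\rm F}$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\|A\|_{(k)}=\sum_{i\le k}\sigma_i(A)$ for the Ky Fan norm. The last is the maximum of $\langle Y,A\rangle$ over all $Y$ with $\mathrm{rank}(Y)\le k$ and $\|Y\|_2\le1$. We write $[A]_k$ for the SVD of $A$ truncated to rank $k$. If $A=\sum_i\sigma_iu_iv_i^\top$ is a compact SVD, then $\mathrm{sgn}(A)=\sum_iu_iv_i^\top$ and $\mathrm{sgn}_k(A)=\sum_{i\le k}u_iv_i^\top$. The symbol $\mathbb E$ denotes an average over a finite index set, and $\log$ has base two.

We count exact real operations. Let $\omega\in(2,3]$ be any exponent such that $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. As is customary, we treat the SVD as exact, and we charge $O(p^\omega\log p)$ for a $p\times p$ matrix. The classical choice is $\omega=3$; see Sobczyk [2025] for deterministic diagonalization with smaller $\omega$.

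## 2 Matrix Sensing

We observe
$$b=\mathcal A(M^*)+\xi,\qquad \mathcal A(M)=[\langle A_1,M\rangle,\dots,\langle A_d,M\rangle]^\top,$$
where $\xi$ is arbitrary noise. We pad $M^*$ with zeros and crop the final estimate, so we may assume $m=n=2^\ell$ with $\ell\ge4$.

### 2.1 Sensing Operator

A *splitting* has three parameters: a power of two $N$, an integer $h$, and $\lambda\in(0,1)$. It uses two explicit objects, whose properties are stated in Appendix A.1. The first is an extractor
$$\mathsf{Ext}:\{0,1\}^{\log N}\times\{0,1\}^a\to\{0,1\}^h,\qquad a=O((\log\log N)^3).$$
It is available for $h_0\le h\le\frac12\log N$, where $h_0\ge2$ is a universal integer. The second is a $\lambda$-biased multiset $\mathcal G$ in $\mathbb F_2^{1+a+h}$.

Let $H$ be the orthogonal $N\times N$ Walsh–Hadamard matrix, with rows indexed by $x\in\{0,1\}^{\log N}$. For $y\in\{0,1\}^a$, let $\Pi_y$ be the permutation that sorts the rows by $\mathsf{Ext}(x,y)$, breaking ties lexicographically. For $c\in\{0,1\}$, cut $\Pi_yH^c$ into $2^h$ equal groups of consecutive rows. Let $W_{c,y,z}$ be the $z$-th group multiplied by $2^{h/2}$. Regarding $i=(c,y,z)$ as an element of $\mathbb F_2^{1+a+h}$, we have
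$$\mathbb E_i\,W_i^\top W_i=I,\qquad W_iW_i^\top=2^hI.\tag{1}$$
The splitting is the list of pairs
$$(B_e,C_e)=(W_i,W_{i+g}),\qquad e=(i,g)\in E=\mathbb F_2^{1+a+h}\times\mathcal G.$$
It maps an $N\times N$ matrix $Z$ to its *children* $B_eZC_e^\top$, which have side length $N/2^h$.

We apply splittings recursively. Put $n_0=n$ and $g_p=\log(n_p/k)$. As long as $g_p\ge8h_0$, define
$$h_p=\min\big\{\lfloor g_p/8\rfloor,\ h_0+\lceil\ell/\log\ell\rceil\big\},\qquad n_{p+1}=n_p/2^{h_p}.\tag{2}$$
Let $L$ be the first index with $g_L<8h_0$, and set
$$\Delta=96(1+\ln k),\qquad \lambda=\frac1{8\ell(L+1)(3\Delta^2)^L}.\tag{3}$$

Place $Z$ at the root of a tree. To each matrix at depth $p<L$, apply the splitting with parameters $(n_p,h_p,\lambda)$, whose index set we call $E_p$. Let $Z_v$ be the matrix at node $v$, and let $\mathcal L$ be the set of leaves. The sensing operator lists the entries of the leaves:
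$$\mathcal A(Z)=|\mathcal L|^{-1/2}\,(Z_v)_{v\in\mathcal L}.\tag{4}$$

### 2.2 Algorithm

Algorithm 1 maintains a rank $k$ estimate. In each iteration it estimates the current error by passing from the leaves to the root. All matrices are stored in factored form.

> **Algorithm 1.** Deterministic matrix sensing.
>
> **Input:** $b$. **Parameter:** number of iterations $T$.
>
> $M^{(0)}\leftarrow0$
>
> **For** $t=0,\dots,T-1$:
> 1. $(\widehat Z_v)_{v\in\mathcal L}\leftarrow|\mathcal L|^{1/2}\big(b-\mathcal A(M^{(t)})\big)$.
> 2. For $p=L-1,\dots,0$ and each node $v$ at depth $p$, obtain $\widehat Z_v$ by applying Algorithm 2 to the estimates at the children of $v$.
> 3. $G^{(t)}\leftarrow\widehat Z_{\rm root}$ and $M^{(t+1)}\leftarrow[M^{(t)}+G^{(t)}]_k$.
>
> **Output:** $U,V$ with $k$ columns and $UV^\top=M^{(T)}$.

Given estimates $\widehat Z_e$ of the children of a node, Algorithm 2 approximately minimizes
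$$\Phi(Y)=\mathbb E_e\|B_eYC_e^\top-\widehat Z_e\|_{(k)}+\lambda\|Y\|_*.\tag{5}$$
It uses $q=2\ell$ and $\psi(S)=\frac12\big(\sum_i\sigma_i(S)^q\big)^{2/q}$. We have $\nabla\psi(0)=0$, and for $S=\sum_i\sigma_iu_iv_i^\top\ne0$,
$$\nabla\psi(S)=\Big(\sum_i\sigma_i^q\Big)^{2/q-1}\sum_i\sigma_i^{q-1}u_iv_i^\top.$$

> **Algorithm 2.** Merging the children of one node.
>
> **Input:** $\{\widehat Z_e\}_{e\in E}$. **Parameters:** $\eta=\lambda\Phi(0)/(16q)$ and $T'=\lceil16q/\lambda^4\rceil$.
>
> $S^{(0)}\leftarrow0$
>
> **For** $s=0,\dots,T'-1$:
> 1. $Y^{(s)}\leftarrow\nabla\psi(S^{(s)})$.
> 2. $K^{(s)}\leftarrow\mathbb E_e\big[B_e^\top\,\mathrm{sgn}_k(B_eY^{(s)}C_e^\top-\widehat Z_e)\,C_e\big]+\lambda\,\mathrm{sgn}(Y^{(s)})$.
> 3. $S^{(s+1)}\leftarrow S^{(s)}-\eta K^{(s)}$, stored as a compact SVD.
>
> **Output:** the iterate $Y^{(s)}$ with the smallest value of $\Phi$.

## 3 Convergence Analysis

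### 3.1 Main Idea

The accuracy of the algorithm rests on one property of a splitting, which we verify in §4.

**Condition 1 (Ky Fan Embedding).** We have $\mathbb E_eB_e^\top B_e=\mathbb E_eC_e^\top C_e=I$, and every $Z\in\mathbb R^{N\times N}$ satisfies
$$\|Z\|_{(k)}\le\Delta^2\Big(\mathbb E_e\|B_eZC_e^\top\|_{(k)}+\lambda\|Z\|_*\Big).\tag{6}$$

The first part gives $\mathbb E_e\|B_eu\|_2\|C_ev\|_2\le1$ for unit vectors $u,v$, by Cauchy–Schwarz. Applying this to each term of an SVD yields
$$\mathbb E_e\|B_eZC_e^\top\|_*\le\|Z\|_*.\tag{7}$$

#### 3.1.1 Ideal First Order Oracle

The ideal objective is $\frac12\|M-M^*\|_{\rm F}^2$, whose negative gradient at $M^{(t)}$ is $M^*-M^{(t)}$. One gradient step followed by truncation would give $[M^*]_k$.

Factorization methods see this gradient only through its products with the current factors, and that is too little for a fast deterministic method. Suppose such a method makes fewer than $m/k$ queries. Run it on $M^*=0$, and choose unit vectors $u$ and $v$ orthogonal to all queried left and right factors, respectively. The targets $uv^\top$ and $-uv^\top$ then produce identical answers. So at least $m/k$ queries are necessary, and each returns at least $nk$ numbers.

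#### 3.1.2 Inexact First Order Oracle

We therefore ask the oracle for a factored approximation $G^{(t)}$ of the whole negative gradient. We measure its error by
$$\mathcal E^{(t)}=\|G^{(t)}-(M^*-M^{(t)})\|_{(k)}.$$
We will prove
$$\|M^{(t+1)}-M^*\|_*\le\|M^*-[M^*]_k\|_*+4\mathcal E^{(t)}.\tag{8}$$
Geometric convergence follows once $\mathcal E^{(t)}$ is a small multiple of $\|M^{(t)}-M^*\|_*$, up to noise.

Condition 1 carries estimates up the tree with a loss of $3\Delta^2$ per level, so the tree must be shallow. The subgradients in Algorithm 2 have rank proportional to the number of children, so each node must have few children. The choice (2) meets both requirements.

### 3.2 Main Results

**Theorem 1.** There is a universal constant $C$ such that the following holds for all $k\le m\le n$ with $n\ge16$. Put
$$\Lambda=2^{C(\log\log n)^4},\qquad \gamma=\frac{C}{\log\log n}.$$

1. The operator (4) is constructed deterministically in $n^{1+\gamma}$ operations. It has $d\le\Lambda nk$ sensing matrices, each of rank at most one, and $\sum_i\|A_i\|_{\rm F}^2\le2mn$.
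2. Let $\epsilon\in(0,1/2]$ and $T=\lceil\log(1/\epsilon)\rceil$. For every $M^*\in\mathbb R^{m\times n}$ and every $\xi\in\mathbb R^d$, the output of Algorithm 1 satisfies
$$\|UV^\top-M^*\|_*\le\Big(1+\frac1{\log n}\Big)\|M^*-[M^*]_k\|_*+\Lambda\sqrt k\,\|\xi\|_2+\epsilon\|M^*\|_*.\tag{9}$$
3. Algorithm 1 is deterministic and uses at most $n^{1+\gamma}k^{\omega-1}\log(1/\epsilon)$ operations.

The proof is given in §4.1 and §4.2. The matrices supported on $k$ fixed rows form a space of dimension $nk$, so every scheme needs $d\ge nk$. The sample complexity is thus optimal up to the factor $\Lambda$. For $k=n^{o(1)}$ and polynomially small $\epsilon$, the running time is within $n^{o(1)}$ of the size of the output.

The bound on $\sum_i\|A_i\|_{\rm F}^2$ fixes the scale of the noise. This sum equals $mn$ for the identity operator, and also in expectation for the usual normalized Gaussian operator. Up to $\Lambda$, the noise term in (9) has the order that RIP gives in the nuclear norm. Our operator does not satisfy RIP when $d\ll n^2$. Indeed, for $m=n=2^\ell$ each $A_i$ has rank one and $\|\mathcal A(A_i)\|_2^2\ge(n^2/d)\|A_i\|_{\rm F}^2$.

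## 4 Proof of Main Results

We first verify Condition 1. The next lemma shows that no matrix with $k$ columns can be concentrated on a few of the blocks $W_i$.

**Lemma 1.** Suppose that $h\ge h_0$ and $N\ge2^{4h+8}k$. Then every $Y\in\mathbb R^{N\times k}$ satisfies $\mathbb E_i\|W_iY\|_*\ge\|Y\|_*/\Delta$.

The proof is in Appendix A.2. Applying Lemma 1 on both sides of a matrix gives the following.

**Lemma 2.** Under the assumptions of Lemma 1, the splitting satisfies Condition 1.

The proof is in Appendix A.3. Lemma 2 applies at every depth $p<L$, because $h_p\ge h_0$ and $4h_p+8\le g_p/2+8\le g_p$.

### 4.1 Proof of Theorem 1 (Estimation Error)

The following lemma describes one merge.

**Lemma 3.** The output $\widehat Z$ of Algorithm 2 satisfies $\Phi(\widehat Z)\le2\min_Y\Phi(Y)$. All the matrices $S^{(s)}$ and $Y^{(s)}$ have rank at most $T'|E|k$.

The proof is in Appendix B.1. The rank bound does not depend on the ranks of the inputs, so ranks do not compound along the tree.

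**Corollary 1.** For every $Z\in\mathbb R^{N\times N}$, the output of Algorithm 2 satisfies
$$\|\widehat Z-Z\|_{(k)}\le3\Delta^2\Big(\mathbb E_e\|\widehat Z_e-B_eZC_e^\top\|_{(k)}+\lambda\|Z\|_*\Big).$$

*Proof.* Apply (6) to $\widehat Z-Z$. By the triangle inequality, its right side is at most $\Delta^2(\Phi(\widehat Z)+\Phi(Z))$. By Lemma 3, this is at most $3\Delta^2\Phi(Z)$. □

Iterating Corollary 1 bounds the error of the oracle.

**Lemma 4.** Let $\nu=(3\Delta^2)^L\sqrt k\,\|\xi\|_2$. For every $t$,
$$\mathcal E^{(t)}\le\frac1{8\ell}\|M^{(t)}-M^*\|_*+\nu.$$

The proof is in Appendix B.2. The last lemma controls the truncation, and it needs no gap between singular values.

**Lemma 5.** For all $M,Y\in\mathbb R^{n\times n}$,
$$\|[Y]_k-M\|_*\le\|M-[M]_k\|_*+4\|Y-M\|_{(k)}.$$

The proof is in Appendix B.3. Taking $Y=M^{(t)}+G^{(t)}$ and $M=M^*$ gives (8). Write $x_t=\|M^{(t)}-M^*\|_*$ and $\tau=\|M^*-[M^*]_k\|_*$. Then (8) and Lemma 4 give
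$$x_{t+1}\le\frac{x_t}{2\ell}+\tau+4\nu.$$
Since $x_0=\|M^*\|_*$ and $(1-\frac1{2\ell})^{-1}\le1+\frac1\ell$, we obtain
$$x_T\le\Big(1+\frac1\ell\Big)(\tau+4\nu)+(2\ell)^{-T}\|M^*\|_*.$$
Lemma 6 below gives $(3\Delta^2)^L=2^{O(\log^2\ell)}$. Cropping increases neither the rank nor the error. This proves (9). □

### 4.2 Proof of Theorem 1 (Complexity)

**Lemma 6.** We have $L=O(\log\ell)$, $n_L=O(k)$, $1/\lambda=2^{O(\log^2\ell)}$ and $|E_p|\le2^{h_p+O(\log^3\ell)}$. The side lengths of all nodes sum to at most $n2^{O(\log^4\ell)}$.

The proof is in Appendix B.4. We call a factor *mild* if it is at most $2^{O(\ell/\log\ell)}=n^{O(1/\log\log n)}$. By Lemma 6 and (2), the numbers $|E_p|$, $T'$ and $2^{O(\log^4\ell)}$ are mild. So is any product of a bounded number of mild factors.

*The operator.* Lemma 6 gives $d=|\mathcal L|n_L^2\le nk2^{O(\log^4\ell)}$. To construct $\mathcal A$, at each depth we evaluate $\mathsf{Ext}$ on all inputs, sort once for each $y$, and list $\mathcal G$. This costs $n2^{O(\log^3\ell)}$ operations.

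Each leaf has the form $Z_v=B_vZC_v^\top$, where $B_v$ and $C_v$ are products along the path to $v$. Hence each sensing matrix has rank at most one. By (1), $\mathbb E_vB_v^\top B_v=I$ and $\|C_v\|_{\rm F}^2=2^\ell$. Let $m,n$ be the dimensions before padding, and let $P$ project onto the first $m$ coordinates. Then
$$\sum_i\|A_i\|_{\rm F}^2\le\mathbb E_v\|B_vP\|_{\rm F}^2\|C_v\|_{\rm F}^2=m2^\ell\le2mn.$$

*The algorithm.* We use two facts. First, $W_i$ and $W_i^\top$ can be applied to a vector in $O(N\log N)$ operations. Second, the compact SVD of $FF'^\top$, with $F,F'\in\mathbb R^{N\times r}$, costs $O(Nr^{\omega-1}\log(2N))$ operations. For $r\le N$, orthonormalize the factors through their Gram matrices and decompose the remaining core, which has side length at most $r$. For $r>N$, form the product first.

In step 1 of Algorithm 1, we pass the two factors of $M^{(t)}$ down the tree and multiply them at the leaves. Up to mild factors, this costs $Nk$ at an internal node of side length $N$, and $n_Lk^{\omega-1}$ at a leaf.

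In step 2, Lemma 3 and $n_L=O(k)$ show that every matrix has factors of width at most $k$ times a mild factor. One iteration of Algorithm 2, including the evaluation of $\Phi$, needs $O(|E|)$ fast transforms of such factors and $O(|E|)$ SVDs. Thus a merge costs $Nk^{\omega-1}$ times a mild factor.

Step 3 is one more SVD of the same kind. Summing over the nodes with Lemma 6, one iteration of Algorithm 1 costs $nk^{\omega-1}$ times a mild factor. Choosing $C$ large enough completes the proof. □

## 5 Extensions to Low Rank Approximation

We now suppose that all entries of $M\in\mathbb R^{n\times n}$ are given, and we seek a good rank $k$ approximation. For moderate $k$, randomized sketching does this in nearly linear time, including in the nuclear norm [Li and Woodruff, 2020]. Among deterministic methods, frequent directions costs $O(n^2k)$ at constant accuracy in the Frobenius norm [Ghashami et al., 2016]. The expander sparsifiers of Bhattacharjee et al. [2024] give additive guarantees for matrices with bounded entries. In the following theorem, the leading term of the cost does not grow with $k$.

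**Theorem 2.** There is a deterministic algorithm that, given $M\in\mathbb R^{n\times n}$, $k\le n$ and $\epsilon\in(0,1/2]$, returns $U,V\in\mathbb R^{n\times k}$ with
$$\|UV^\top-M\|_*\le\Big(1+\frac1{\log n}\Big)\|M-[M]_k\|_*+\epsilon\|M\|_*$$
in $n^{2+o(1)}+n^{1+o(1)}k^{\omega-1}\log(1/\epsilon)$ operations.

*Proof.* Compute $\mathcal A(M)$ from the root downward. Each child of a node of side length $N$ costs $O(N^2\log N)\le O(Nn\ell)$. By Lemma 6, the total is $n^2$ times a mild factor. Now apply Theorem 1 with $\xi=0$. □

With $\omega=2.376$ [Coppersmith and Winograd, 1990] and polynomially small $\epsilon$, the running time is $n^{2+o(1)}$ for all $k\le n^{0.72}$. The output depends on $M$ only through a fixed linear sketch. The guarantee therefore also holds when $M$ is built from additive updates chosen by an adversary who knows the whole algorithm.

## 6 Conclusion

We have shown that stable matrix sensing needs randomness neither in the measurements nor in the algorithm, and that it can be carried out in $n^{1+o(1)}k^{\omega-1}$ operations per iteration. The result is asymptotic: the overheads are large at practical sizes, and we have not analyzed rounding errors or run experiments. Our error bound is in the nuclear norm. We do not know whether a deterministic algorithm of this speed can attain the Frobenius bound $O(\|M^*-[M^*]_k\|_*/\sqrt k+\|\xi\|_2)$ that convex relaxation attains under RIP.

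## A Lemmas for Condition 1

### A.1 Two Known Constructions

**Lemma 7** [De et al., 2012, Corollary 5.4]. There is a universal integer $h_0\ge2$ such that the following holds. Let $N$ be a power of two and $h_0\le h\le\frac12\log N$. There is a map $\mathsf{Ext}:\{0,1\}^{\log N}\times\{0,1\}^a\to\{0,1\}^h$ with $a=O((\log\log N)^3)$, computable in time polynomial in $\log N$, with this property. For every $r$ and all positive semidefinite $r\times r$ matrices $\rho_x$ with $\sum_x\mathrm{tr}\,\rho_x=1$ and $\rho_x\preceq2^{-2h}I/r$,
$$\mathbb E_y\sum_z\Big\|\sum_{x:\,\mathsf{Ext}(x,y)=z}\rho_x-2^{-h}\sum_x\rho_x\Big\|_*\le\frac14.$$

In the language of that paper, $\mathsf{Ext}$ is a quantum-proof strong extractor with error $1/8$. It requires conditional min-entropy $h+O(1)$, and our hypothesis on $\rho_x$ gives conditional min-entropy at least $2h$.

**Lemma 8** [Alon et al., 1992]. For every $r\ge1$ and $\lambda\in(0,1)$, one can construct in time $\mathrm{poly}(r/\lambda)$ a multiset $\mathcal G$ of $O(r^2/\lambda^2)$ elements of $\mathbb F_2^r$ that is $\lambda$-biased. That is, $|\mathbb E_{g\in\mathcal G}(-1)^{\chi\cdot g}|\le\lambda$ for every $\chi\ne0$.

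The operator $f\mapsto\mathbb E_gf(\cdot+g)$ is diagonal in the Fourier basis, and its nontrivial eigenvalues are these averages. Hence any two families of matrices $f_i,f'_i$ of a common size satisfy
$$\big|\mathbb E_{i,g}\langle f_i,f'_{i+g}\rangle-\mathbb E_{i,j}\langle f_i,f'_j\rangle\big|\le\lambda\big(\mathbb E_i\|f_i\|_{\rm F}^2\big)^{1/2}\big(\mathbb E_j\|f'_j\|_{\rm F}^2\big)^{1/2}.\tag{10}$$

### A.2 Proof of Lemma 1

We first show that every $U\in\mathbb R^{N\times r}$ with $r\le k$ orthonormal columns satisfies
$$\mathbb E_i\|W_iU\|_*\ge r/96.\tag{11}$$

*Step 1: one of the two bases has enough mass on light rows.* Put $\theta=2^{-2h-3}$. Call a row *heavy* if its squared norm exceeds $\theta$, and *light* otherwise. Let $P_c$ be the coordinate projection onto the heavy rows of $H^cU$. Each $P_c$ has rank at most $r/\theta$. The entries of $H$ are $\pm N^{-1/2}$ and $N\ge2^{4h+8}k$, so
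$$\|P_1HP_0\|_{\rm F}\le\frac r{\theta\sqrt N}\le\frac{\sqrt r}2.$$
Suppose that the light rows had total squared norm below $r/8$ for both values of $c$. Then
$$\sqrt{7r/8}<\|P_1HU\|_{\rm F}\le\|P_1HP_0\|_{\rm F}\|U\|_2+\|(I-P_0)U\|_{\rm F}<\frac{\sqrt r}2+\sqrt{r/8},$$
which is false. Fix $c$ for which this total, denoted by $w$, is at least $r/8$. Let $u_x^\top$ be the rows of $\widetilde U=H^cU$.

*Step 2: the light rows are spread over the fibers.* Define
$$F_{y,z}=\{x:\mathsf{Ext}(x,y)=z\},\qquad \Sigma=\sum_{x\text{ light}}u_xu_x^\top,\qquad\Sigma_{y,z}=\sum_{x\in F_{y,z},\ x\text{ light}}u_xu_x^\top.$$
Then $\Sigma\preceq I$ and $\mathrm{tr}\,\Sigma=w$. Put $\rho_x=u_xu_x^\top/w$ for light $x$, and $\rho_x=0$ otherwise. We have $\rho_x\preceq(\theta/w)I\preceq2^{-2h}I/r$, so Lemma 7 gives
$$\mathbb E_y\sum_z\|\Sigma_{y,z}-2^{-h}\Sigma\|_*\le w/4.\tag{12}$$

Let $\beta_j$ and $\beta'_j$ be the ordered eigenvalues of $\Sigma_{y,z}$ and $2^{-h}\Sigma$. Since $\beta'_j\le2^{-h}$,
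$$\sqrt{\beta_j}\ge2^{h/2}\min\{\beta_j,2^{-h}\}\ge2^{h/2}\big(\beta'_j-|\beta_j-\beta'_j|\big).$$
Mirsky's inequality gives $\sum_j|\beta_j-\beta'_j|\le\|\Sigma_{y,z}-2^{-h}\Sigma\|_*$. Write $\widetilde U_F$ for the submatrix with rows in $F$. Deleting rows does not increase the nuclear norm, and therefore
$$\|\widetilde U_{F_{y,z}}\|_*\ge\sum_j\sqrt{\beta_j}\ge2^{h/2}\big(2^{-h}w-\|\Sigma_{y,z}-2^{-h}\Sigma\|_*\big).\tag{13}$$

*Step 3: from fibers to equal groups.* Call a fiber *large* if it has at least $2^{-h-1}N$ elements. Lemma 7 with the scalars $\rho_x=1/N$ gives
$$\mathbb E_y\sum_z\big||F_{y,z}|/N-2^{-h}\big|\le1/4.$$
For each $y$ these differences sum to zero, so their negative parts contribute at most $1/8$ on average. A fiber that is not large contributes more than $2^{-h-1}$. Hence, on average over $y$, at least $\frac34 2^h$ fibers are large. Summing (13) over them and using (12), we get
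$$\mathbb E_y\sum_{z:\,F_{y,z}\text{ large}}\|\widetilde U_{F_{y,z}}\|_*\ge2^{h/2}\Big(\frac{3w}4-\frac w4\Big)\ge\frac{2^{h/2}r}{16}.$$

After sorting by $\Pi_y$, the fibers are intervals. A group of $2^{-h}N$ consecutive rows meets at most three large fibers. The nuclear norm of a fiber is at most the sum of the nuclear norms of the groups that it meets. Thus
$$\mathbb E_y\sum_z2^{-h/2}\|W_{c,y,z}U\|_*\ge\frac{2^{h/2}r}{48}.$$
This says that $\mathbb E_{y,z}\|W_{c,y,z}U\|_*\ge r/48$. Averaging over $c$ proves (11).

*Step 4: general $Y$.* Let $Y\ne0$ have singular values $\sigma_j$, and choose $r\le k$ to maximize $r\sigma_r$. Then $\sigma_j\le r\sigma_r/j$ for all $j\le k$, so $\|Y\|_*\le(1+\ln k)r\sigma_r$. Let $U$ and $V$ hold the top $r$ left and right singular vectors of $Y$. Then
$$\sigma_rU=YV\,\mathrm{diag}(\sigma_r/\sigma_1,\dots,\sigma_r/\sigma_r),$$
and the factor to the right of $Y$ has spectral norm at most one. Hence $\|W_iY\|_*\ge\sigma_r\|W_iU\|_*$, and (11) completes the proof. □

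### A.3 Proof of Lemma 2

As $e=(i,g)$ ranges over $E$, both $i$ and $i+g$ are uniformly distributed. So the two identities in Condition 1 follow from (1).

To prove (6), let $V\in\mathbb R^{N\times k}$ hold the top $k$ right singular vectors of $Z$, so that $\|ZV\|_*=\|Z\|_{(k)}$. Put
$$P_i=\mathrm{sgn}(W_iZV),\qquad P=\mathbb E_iW_i^\top P_i,\qquad Q_j=\mathrm{sgn}(W_jZ^\top P).$$
Each $P_i$ and $Q_j$ has $k$ columns and spectral norm at most one. Lemma 1 gives
$$\|Z^\top P\|_*\ge\langle P,ZV\rangle=\mathbb E_i\|W_iZV\|_*\ge\|Z\|_{(k)}/\Delta.$$
Applying it again, now to $Z^\top P$, gives
$$\mathbb E_{i,j}\langle P_iQ_j^\top,W_iZW_j^\top\rangle=\mathbb E_j\langle Q_j,W_jZ^\top P\rangle=\mathbb E_j\|W_jZ^\top P\|_*\ge\|Z\|_{(k)}/\Delta^2.\tag{14}$$

Write $Z=FF'^\top$ with $\|F\|_{\rm F}^2=\|F'\|_{\rm F}^2=\|Z\|_*$. Put $f_i=P_i^\top W_iF$ and $f'_j=Q_j^\top W_jF'$. Then $\langle f_i,f'_j\rangle=\langle P_iQ_j^\top,W_iZW_j^\top\rangle$. By (1), both $\mathbb E_i\|f_i\|_{\rm F}^2$ and $\mathbb E_j\|f'_j\|_{\rm F}^2$ are at most $\|Z\|_*$. The matrix $P_iQ_j^\top$ has rank at most $k$ and spectral norm at most one. Therefore (10) and (14) yield
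$$\mathbb E_{i,g}\|W_iZW_{i+g}^\top\|_{(k)}\ge\mathbb E_{i,g}\langle f_i,f'_{i+g}\rangle\ge\|Z\|_{(k)}/\Delta^2-\lambda\|Z\|_*,$$
which is (6). □

## B Lemmas for Theorem 1

### B.1 Proof of Lemma 3

We use the uniform smoothness of Schatten norms.

**Lemma 9** [Ball et al., 1994]. For $q\ge2$ and all $S,K$,
$$\psi(S+K)+\psi(S-K)\le2\psi(S)+2(q-1)\psi(K).$$

By Lemma 9, the function $x\mapsto\psi(S+xK)-(q-1)x^2\psi(K)$ is midpoint concave. It is differentiable, so it lies below its tangent at zero. Thus
$$\psi(S+K)\le\psi(S)+\langle\nabla\psi(S),K\rangle+q\,\psi(K).\tag{15}$$

If $\Phi(0)=0$, then $Y^{(0)}=0$ is a minimizer. Otherwise, let $Y^*$ minimize $\Phi$, and note that $\|Y^*\|_*\le\Phi(0)/\lambda$. By (7) and $\lambda\le1$,
$$\Phi(0)\le\mathbb E_e\|B_eY^*C_e^\top-\widehat Z_e\|_{(k)}+\|Y^*\|_*\le\Phi(Y^*)/\lambda.\tag{16}$$

The matrix $K^{(s)}$ is a subgradient of $\Phi$ at $Y^{(s)}$. Since $\mathbb E_e\|B_eu\|_2\|C_ev\|_2\le1$ for unit vectors, we have $\|K^{(s)}\|_2\le1+\lambda\le2$. Hence $\psi(K^{(s)})\le2N^{2/q}\le8$. Summing (15) over the iterations gives
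$$\psi(S^{(T')})\le-\eta\sum_s\langle K^{(s)},Y^{(s)}\rangle+8q\eta^2T'.$$
On the other hand,
$$-\eta\sum_s\langle K^{(s)},Y^*\rangle=\langle S^{(T')},Y^*\rangle\le\|S^{(T')}\|_2\|Y^*\|_*\le\psi(S^{(T')})+\tfrac12\|Y^*\|_*^2.$$
Combining the two inequalities and using convexity, we get
$$\Phi(\widehat Z)-\Phi(Y^*)\le\frac1{T'}\sum_s\langle K^{(s)},Y^{(s)}-Y^*\rangle\le\frac{\Phi(0)^2}{2\lambda^2\eta T'}+8q\eta\le\lambda\Phi(0).$$
By (16), the right side is at most $\Phi(Y^*)$.

For the rank bound, $Y^{(s)}$ and $\mathrm{sgn}(Y^{(s)})$ have the same column space as $S^{(s)}$. The remaining part of $K^{(s)}$ has rank at most $|E|k$. So each iteration increases the rank of $S^{(s)}$ by at most $|E|k$. □

### B.2 Proof of Lemma 4

Let $Z=M^*-M^{(t)}$, so that $b-\mathcal A(M^{(t)})=\mathcal A(Z)+\xi$. Let $\delta_p$ be the average of $\|\widehat Z_v-Z_v\|_{(k)}$ over the nodes at depth $p$.

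At a leaf, $\widehat Z_v-Z_v=|\mathcal L|^{1/2}\xi_v$, where $\xi_v$ is the corresponding block of $\xi$. Cauchy–Schwarz gives
$$\delta_L\le\sqrt k\,\big(\mathbb E_v|\mathcal L|\,\|\xi_v\|_{\rm F}^2\big)^{1/2}=\sqrt k\,\|\xi\|_2.$$

By (7), the average of $\|Z_v\|_*$ at every depth is at most $\|Z\|_*$. All nodes at one depth have the same number of children. Averaging Corollary 1 over them gives $\delta_p\le3\Delta^2(\delta_{p+1}+\lambda\|Z\|_*)$. Therefore
$$\mathcal E^{(t)}=\delta_0\le(3\Delta^2)^L\big(\delta_L+L\lambda\|Z\|_*\big)\le\nu+\frac{\|Z\|_*}{8\ell},$$
where the last step uses (3). □

### B.3 Proof of Lemma 5

Let $D=Y-M$. Let $P$ and $Q$ be the rank $k$ projections onto the leading left and right singular vectors of $Y$. Then $[Y]_k=PY=PYQ$ and $(I-P)YQ=0$, so
$$M-[Y]_k=(I-P)M(I-Q)-PD-(I-P)DQ.$$
Each of the last two terms has nuclear norm at most $\|D\|_{(k)}$.

For the first term, discarding the off-diagonal blocks of a matrix does not increase its nuclear norm. Hence
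$$\|(I-P)M(I-Q)\|_*\le\|M\|_*-\|PMQ\|_*.$$
Finally,
$$\|PMQ\|_*\ge\|Y\|_{(k)}-\|D\|_{(k)}\ge\|M\|_{(k)}-2\|D\|_{(k)}.$$
The claim follows because $\|M\|_*-\|M\|_{(k)}=\|M-[M]_k\|_*$. □

### B.4 Proof of Lemma 6

We have $g_{p+1}=g_p-h_p$ and $0\le g_p\le\ell$. Hence the second term in the minimum in (2) is selected at most $\log\ell$ times. In every other step, $h_p=\lfloor g_p/8\rfloor\ge g_p/16$, so $g_p$ shrinks by a factor of at least $16/15$. Thus $L=O(\log\ell)$. The stopping rule gives $n_L<2^{8h_0}k$.

Since $\Delta=O(\ell)$, (3) gives $1/\lambda=2^{O(\log^2\ell)}$. By Lemmas 7 and 8,
$$|E_p|=2^{1+a+h_p}|\mathcal G|\le2^{h_p+O(\log^3\ell)}.$$
Passing from depth $p$ to depth $p+1$ multiplies the sum of the side lengths by $|E_p|2^{-h_p}\le2^{O(\log^3\ell)}$. There are $O(\log\ell)$ levels, which gives the last claim. □
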